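# Universal Approximation Theorem for Tessarine-Valued Neural Networks: The Optimal Number of Hidden Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Tessarine-valued networks with one hidden layer are dense in the continuous functions on any compact set, but the known theorem does not bound their width. This paper bounds the width in terms of the geometry of the set. With one fixed smooth activation function, $M$ hidden neurons approximate every continuous function, to every precision, on any compact set of packing dimension less than $2(1-2^{-M})$. For two or more inputs, no activation function improves this threshold. On an arbitrary compact subset of $\mathbb T^n$ covered by $m$ balls of radius $\delta$, a function can be resolved at scale $\delta$ by $m^{1-1/n+o(1)}$ neurons, and this exponent is optimal. Corresponding results are proved for split activation functions and for other hypercomplex algebras.*

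## 1. Introduction

The size of a multilayer perceptron (MLP) with one hidden layer is measured by its number of hidden neurons. This article asks how small that number can be when the inputs range over a given compact set.

The density of real-valued MLPs in the continuous functions was established for sigmoidal activations in [Cybenko 1989] and for all continuous non-polynomial activations in [Leshno et al. 1993]. Following the quaternionic theorem of [Arena et al. 1997], Carniello, Vital, and Valle proved density for tessarine-valued MLPs (T-MLPs) with split activations [Carniello et al. 2021]. Their theorem was extended to non-degenerate algebras in [Valle et al. 2024], and the universal complex activations were characterized in [Voigtlaender 2023]. These density theorems do not bound the number of neurons.

The closest quantitative results concern a ball in $\mathbb R^D$. With the best activation, precision $\epsilon$ for functions of smoothness $r$ takes on the order of $\epsilon^{-(D-1)/r}$ real neurons [Maiorov 1999, Maiorov and Pinkus 1999]. Geuchen et al. found the order $\epsilon^{-(D-\ell)/r}$ for neurons with $\ell$ real pre-activations and unrestricted weight matrices, and also settled the complex-valued case [Geuchen et al. 2024]. On sets of low box dimension, rates governed by that dimension are known for deep ReLU networks [Nakada and Imaizumi 2020, Nagler and Langer 2026].

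We keep a single hidden layer and an arbitrary compact set $K\subseteq\mathbb T^n$, and prove two results.

First, if $K$ has dimension $s<2$, then
$$\Big\lfloor \log_2\frac{2}{2-s}\Big\rfloor+1$$
neurons suffice for all continuous targets and all precisions. For $n\ge2$ this number is exact in the worst case, and no finite number suffices at $s=2$. The critical dimension $2$ comes from the zero divisors of the tessarines. For quaternions it is $4$, and for split activations it is $1$.

Second, for every $K$, the width can be taken to be a power less than one of the covering number. The optimal exponent is $1-1/n$, or $1-1/(4n)$ for split activations. On a set of box dimension $s$, this gives the width $\epsilon^{-(s/r)(1-1/n)-o(1)}$. The proof also covers real, complex, and quaternion-valued networks, and on a ball it recovers the real and complex exponents quoted above.

As in [Maiorov and Pinkus 1999], these neuron counts use specially constructed activations. For every activation allowed in [Carniello et al. 2021], including the split sigmoid and ReLU, the split bounds hold for the number of distinct directions of the weight vectors.

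Sections 2 and 3 collect the algebraic and analytic background. Section 4 treats networks of fixed width, and Section 5 treats arbitrary compact sets. Examples and final comments occupy Sections 6 and 7.

## 2. Tessarine Algebra

The tessarines form the commutative and associative real algebra $\mathbb T$ with basis $(e_0,e_1,e_2,e_3)=(1,\boldsymbol i,\boldsymbol j,\boldsymbol k)$, where $\boldsymbol i^2=-1$, $\boldsymbol j^2=1$, and $\boldsymbol k=\boldsymbol{ij}$. For $t=\sum_l t_le_l$, we write $\pi_l(t)=t_l$ and $|t|^2=\sum_l t_l^2$. For $\boldsymbol x,\boldsymbol y\in\mathbb T^n$, we write $\boldsymbol y^T\boldsymbol x=\sum_jy_jx_j$. Linear maps and dimensions are always taken over $\mathbb R$.

Substituting $\boldsymbol j=1$ and $\boldsymbol j=-1$ gives the algebra isomorphism
$$\mathbb T\to\mathbb C\times\mathbb C,\qquad t\mapsto\big((t_0+t_2)+(t_1+t_3)\mathrm i,\ (t_0-t_2)+(t_1-t_3)\mathrm i\big),\tag{1}$$
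which multiplies all distances by $\sqrt2$. It follows that
$$\dim(\mathbb Tt)\ge2\quad\text{for all }t\ne0,\qquad \dim\big(\mathbb T(1+\boldsymbol j)\big)=2.\tag{2}$$

We also use Lemma 1 of [Carniello et al. 2021]: for each $l$, the map
$$\boldsymbol y\mapsto\big(\boldsymbol x\mapsto\pi_l(\boldsymbol y^T\boldsymbol x)\big)\tag{3}$$
is a linear bijection from $\mathbb T^n$ onto the space of linear functionals on $\mathbb T^n$.

## 3. Basic Concepts from Approximation Theory

Let $K\subseteq\mathbb R^D$ be nonempty and compact, and let $\|\cdot\|_K$ be the supremum norm on $K$. Denote by $\operatorname{cov}(K,\delta)$ the least number of closed balls of radius $\delta$ that cover $K$.

**Definition 1.** *The upper box dimension of $K$ is*
$$\dim_BK=\limsup_{\delta\to0}\frac{\log\operatorname{cov}(K,\delta)}{\log(1/\delta)}.$$
*A set is $s$-thin if it is a countable union of compact sets of upper box dimension at most $s$. For $s<0$, only the empty set is $s$-thin. The packing dimension $\dim_PK$ is the infimum of the $s$ for which $K$ is $s$-thin.*

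In particular, $\dim_PK\le\dim_BK\le D$. The $k$th modulus of smoothness of a bounded function $f$ on $\mathbb R^D$ is
$$\omega_k(f,\delta)=\sup_{x\in\mathbb R^D,\ |h|\le\delta}\Big|\sum_{j=0}^k(-1)^j\binom kjf(x+jh)\Big|.$$

We need two known approximation theorems. The second is the case of smoothness one of a lower bound that holds even in $L^1$.

**Theorem 1** ([Leshno et al. 1993])**.** *If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $t\mapsto\psi(\lambda t+b)$, with $\lambda,b\in\mathbb R$, span a dense subspace of the continuous functions on every compact interval.*

**Theorem 2** ([Geuchen et al. 2024])**.** *Let $1\le\ell<D$ and let $B$ be the closed unit ball of $\mathbb R^D$. There is $c>0$ such that, for every $M\ge1$, some $1$-Lipschitz function $f:B\to[-1,1]$ satisfies*
$$\Big\|f-\sum_{i=1}^Mg_i\circ W_i\Big\|_B\ge cM^{-1/(D-\ell)}$$
*for all linear $W_i:\mathbb R^D\to\mathbb R^\ell$ and all continuous $g_i:\mathbb R^\ell\to\mathbb R$.*

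## 4. Universal Approximation Theorem with a Fixed Number of Neurons

A T-MLP with $M$ hidden neurons and activation $\Phi:\mathbb T\to\mathbb T$ is a function
$$\mathcal N(\boldsymbol x)=\sum_{i=1}^M\alpha_i\Phi(\boldsymbol y_i^T\boldsymbol x+\theta_i),\qquad \alpha_i,\theta_i\in\mathbb T,\quad\boldsymbol y_i\in\mathbb T^n.\tag{4}$$
The activation is *split* if it has the form $\phi_{\mathbb T}(t)=\sum_l\phi(t_l)e_l$ for some $\phi:\mathbb R\to\mathbb R$. We write $\mathcal C(K)$ for the space of continuous functions from $K$ to $\mathbb T$.

A network of any width has *at most $M$ directions* if there are $M$ vectors such that each of its weight vectors is a real multiple of one of them. Our lower bounds count directions, so they also apply to neurons.

**Definition 2.** *A continuous $\Phi:\mathbb T\to\mathbb T$ is rich if the maps $t\mapsto\alpha\Phi(t+\theta)$, with $\alpha\in\mathbb R$ and $\theta\in\mathbb T$, are dense in the continuous maps $\mathbb T\to\mathbb T$. A continuous $\phi:\mathbb R\to\mathbb R$ is rich if the maps*
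$$t\mapsto\alpha\big(\phi(t+b_0),\dots,\phi(t+b_3)\big),\qquad\alpha,b_0,\dots,b_3\in\mathbb R,$$
*are dense in the continuous maps $\mathbb R\to\mathbb R^4$. In both cases, density refers to uniform convergence on compact sets.*

The next construction follows the idea of [Maiorov and Pinkus 1999].

**Lemma 1.** *There are bounded $C^\infty$ rich functions $\Phi$ and $\phi$. Moreover, $\phi$ can be chosen with limits $0$ at $-\infty$ and $1$ at $+\infty$.*

*Proof.* List the polynomial maps $\mathbb R^4\to\mathbb R^4$ with rational coefficients as $q_1,q_2,\dots$, each occurring infinitely often. Let $\chi_j$ be smooth, equal to $1$ for $|t|\le j$, and equal to $0$ for $|t|\ge j+1$. Choose pairwise disjoint balls with centers $\theta_j$ and radii $j+2$, and choose $\epsilon_j>0$ with $\epsilon_j\|\chi_jq_j\|_\infty\le2^{-j}$. Then
$$\Phi(t)=\sum_j\epsilon_j(\chi_jq_j)(t-\theta_j)$$
is smooth and bounded. It is rich because $\epsilon_j^{-1}\Phi(t+\theta_j)=q_j(t)$ for $|t|\le j$.

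For $\phi$, list the quadruples of univariate rational polynomials instead. Place the four cut-off members of the $j$th quadruple, with a common factor $\epsilon_j$, on four intervals in $(-\infty,0)$, keeping all intervals disjoint. Then add a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. □

This $\phi$ is sigmoidal and hence discriminatory [Cybenko 1989], so it satisfies the hypotheses of [Carniello et al. 2021].

**Lemma 2.** *Let $K\subseteq\mathbb T^n$ be compact and let $S(\boldsymbol x)=\sum_{i=1}^Mg_i(\boldsymbol y_i^T\boldsymbol x)$, with continuous $g_i:\mathbb T\to\mathbb T$.*

*(a) If $\Phi$ is rich, $S$ is a uniform limit on $K$ of networks (4) with these $M$ weight vectors and real $\alpha_i$.*

*(b) If each $g_i$ has the form $g_i(t)=\sum_lg_{il}(t_l)e_l$ with real-valued $g_{il}$, the same holds for $\Phi=\phi_{\mathbb T}$ with $\phi$ rich.*

*(c) For $g_i$ as in (b) and any continuous non-polynomial $\phi$, $S$ is a uniform limit on $K$ of networks with activation $\phi_{\mathbb T}$, real output weights, and weight vectors that are real multiples of the $\boldsymbol y_i$.*

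*Proof.* Parts (a) and (b) follow by applying Definition 2 to each $g_i$.

For (c), we claim that $\psi=\phi(\cdot+h)-\phi$ is not a polynomial for at least one $h\in\{1,\sqrt2\}$. Otherwise, subtracting a polynomial from $\phi$ leaves a $1$-periodic function $u$, and $u(\cdot+\sqrt2)-u$ is a bounded polynomial. It is therefore constant, and the constant is zero because $u$ is bounded. Thus $u$ has periods $1$ and $\sqrt2$ and is constant, a contradiction. Now
$$\phi_{\mathbb T}\big(\lambda t+(b+h)e_l\big)-\phi_{\mathbb T}(\lambda t+be_l)=\psi(\lambda t_l+b)e_l,$$
and Theorem 1 applies to each $g_{il}$. □

In the next two lemmas, $\kappa\ge1$ is an integer and $\mathcal W$ is a vector space of linear maps $\mathbb R^D\to\mathbb R^d$, equipped with Lebesgue measure, such that
$$\dim\{Wu:W\in\mathcal W\}\ge\kappa\qquad\text{for every }u\ne0.\tag{5}$$
For $E\subseteq\mathbb R^D$ and $W\in\mathcal W$, define
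$$E^W=\{x\in E: Wx=Wx'\text{ for some }x'\in E\setminus\{x\}\}.$$
Lemma 3 adapts the self-intersection estimate of [Sauer et al. 1991] to the family $\mathcal W$.

**Lemma 3.** *If $E$ is $s$-thin, then $E^W$ is $(2s-\kappa)$-thin for almost every $W\in\mathcal W$.*

*Proof.* We may assume that $E$ is nonempty. Write it as an increasing union of compact sets $E_j$ with $\dim_BE_j\le s$. Then $E^W$ is the union of the compact sets
$$F_j=\{x\in E_j: Wx=Wx'\text{ for some }x'\in E_j\text{ with }|x-x'|\ge1/j\}.$$
Fix $j$, $R>0$, and $s'>s$. Choose $W$ uniformly from the ball of radius $R$ in $\mathcal W$ for the Frobenius norm.

By (5), the $\kappa$th singular value of the linear map $W\mapsto Wu$ is positive for $u\ne0$. By continuity and homogeneity, it is at least $c|u|$ for some $c>0$. The condition $|Wu|\le t$ therefore confines $\kappa$ orthonormal coordinates of $W$ to intervals of length $2t/(c|u|)$. Hence
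$$\Pr(|Wu|\le t)\le C(t/|u|)^\kappa.\tag{6}$$

For $\delta=2^{-i}\le1/(4j)$, cover $E_j$ by at most $C\delta^{-s'}$ balls of radius $\delta$. Let $X_i$ count the ordered pairs of centers $(p,p')$ with
$$|p-p'|\ge\frac1{2j}\qquad\text{and}\qquad|W(p-p')|\le2R\delta.$$
Each point of $F_j$ lies within $\delta$ of the first member of such a pair, so $\operatorname{cov}(F_j,\delta)\le X_i$. By (6), $\mathbb EX_i\le C\delta^{\kappa-2s'}$, with $C$ independent of $i$.

Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $X_i\le i^2\,2^{i(2s'-\kappa)}$ for all large $i$. Thus $F_j$ has upper box dimension at most $2s'-\kappa$, and it is empty if that number is negative. To conclude, let $s'$ decrease to $s$ along a sequence and let $j,R$ range over the positive integers. □

Removing one-point fibers repeatedly is a classical device in the theory of superpositions [Sternfeld 1978, Ismailov 2021]. By Lemma 3, each removal at least doubles the gap between $\kappa$ and the dimension bound. For $M=1$, the next argument is the usual proof that generic projections of small sets are injective [Mañé 1981, Sauer et al. 1991].

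**Lemma 4.** *Let $K\subseteq\mathbb R^D$ be compact with $\dim_PK<\kappa(1-2^{-M})$. For almost every $(W_1,\dots,W_M)\in\mathcal W^M$, the sums $\sum_{i=1}^Mg_i\circ W_i$, with continuous $g_i:\mathbb R^d\to\mathbb R$, are dense in the real continuous functions on $K$.*

*Proof.* Choose $s<\kappa(1-2^{-M})$ such that $K$ is $s$-thin. Put
$$K_0=K,\qquad K_i=(K_{i-1})^{W_i},\qquad s_i=\kappa-2^i(\kappa-s).$$
Then $s_0=s$, $s_i=2s_{i-1}-\kappa$, and $s_M<0$. Choose $W_1,\dots,W_M$ successively, each outside the null set given by Lemma 3. Then each $K_i$ is $s_i$-thin, and hence Borel, and $K_M=\emptyset$.

Let $\mu$ be a finite signed Borel measure on $K$ that annihilates all the sums. Its image under each $W_i$ is then zero. Suppose that $\mu$ is concentrated on $K_{i-1}$. For a compact $B\subseteq K_{i-1}\setminus K_i$, we have $K_{i-1}\cap W_i^{-1}(W_iB)=B$, and so
$$\mu(B)=\mu\big(W_i^{-1}(W_iB)\big)=0.$$
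By regularity, $\mu$ is concentrated on $K_i$. Induction gives $\mu=0$, and density follows from the Hahn–Banach and Riesz theorems.

Finally, for fixed $f$ and $\epsilon$, the tuples that allow an error less than $\epsilon$ form an open set. By separability, the tuples that give density form a $G_\delta$ set. Fubini's theorem and the successive choices above show that its complement is null. □

We turn to the obstruction. The next lemma is a continuous analogue of the small universal sets in finite groups studied in [Alon et al. 2009].

**Lemma 5.** *Let $Q\ge2$ be an integer and let $B\subseteq\mathbb R^\kappa$ be bounded. There is a compact $A\subseteq\mathbb R^\kappa$ with $\dim_BA\le\kappa(1-1/Q)$ that contains a translate of every subset of $B$ with at most $Q$ points.*

*Proof.* After a translation and a dilation, assume $B\subseteq[0,1)^\kappa$. Put $N_j=j(j+1)/2$. For each residue $b$ modulo $Q$, define the compact set
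$$C_b=\Big\{\sum_{j\ge1}c_j2^{-N_j}: c_j\in\mathbb Z,\ |c_j|<2^j,\ c_j=0\text{ whenever }j\equiv b\Big\}.$$
The terms with $j>J$ contribute at most $2^{-N_J}$ in absolute value. Therefore
$$\operatorname{cov}(C_b,2^{-N_J})\le\prod_{j\le J,\ j\not\equiv b}2^{j+1}=2^{(1-1/Q)N_J+O(J)}.$$
Since $N_{J+1}/N_J\to1$, we get $\dim_BC_b\le1-1/Q$. Set $A=\bigcup_b(C_b)^\kappa$.

Given $p_0,\dots,p_{Q-1}\in[0,1)$, expand $p_b=\sum_ja_{b,j}2^{-N_j}$ with integers $0\le a_{b,j}<2^j$. Put
$$z=-\sum_ja_{(j\bmod Q),\,j}\,2^{-N_j}.$$
Subtracting term by term shows that $z+p_b\in C_b$ for every $b$. Applying this in each of the $\kappa$ coordinates proves the lemma. □

**Lemma 6.** *For all integers $\kappa,M\ge1$, there are a compact $Z\subseteq\mathbb R^{\kappa+1}$ with $\dim_BZ\le\kappa(1-2^{-M})$ and a smooth $f:\mathbb R^{\kappa+1}\to\mathbb R$ such that*
$$\Big\|f-\sum_{i=1}^Mg_i\circ W_i\Big\|_Z\ge\frac12$$
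*for all linear maps $W_i$ on $\mathbb R^{\kappa+1}$ of rank at most $\kappa$ and all real-valued functions $g_i$.*

*Proof.* Consider the functionals $\lambda_j(x)=\sum_{b=0}^\kappa j^bx_b$ for $j=1,\dots,\kappa M+1$. Any $\kappa+1$ of them are linearly independent, by the Vandermonde determinant. Hence there is $c>0$ such that each unit vector $u$ satisfies $|\lambda_j(u)|<c$ for at most $\kappa$ indices $j$.

Choose $v_j$ with $\lambda_j(v_j)=1$. Apply Lemma 5 in $\ker\lambda_j$, with $Q=2^M$ and $B$ the centered ball of radius $M(c^{-1}+|v_j|)$, to obtain a set $A_j$. Take pairwise disjoint translates $Z_j$ of the sets
$$A_j+\{0,v_j,2v_j,\dots,Mv_j\}.$$
Their union $Z$ satisfies the dimension bound. Choose a smooth $f$ that equals $\lambda_j^M$ on $Z_j$ for every $j$.

Given $W_1,\dots,W_M$, pick unit vectors $u_i\in\ker W_i$. Some index $j$ satisfies $|\lambda_j(u_i)|\ge c$ for all $i$. Rescale the $u_i$ so that $\lambda_j(u_i)=1$ and $|u_i|\le c^{-1}$. The points $\sum_{i\in I}(u_i-v_j)$, for $I\subseteq\{1,\dots,M\}$, lie in the chosen ball of $\ker\lambda_j$. Consequently, there is $z$ such that
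$$z_I=z+\sum_{i\in I}u_i\in Z_j\qquad\text{for all }I.$$

Consider the iterated difference $\Lambda(F)=\sum_I(-1)^{M-|I|}F(z_I)$. It vanishes on each $g_i\circ W_i$ because $W_iu_i=0$. On the other hand, $\Lambda(f)$ is an $M$th difference of $t^M$ with unit step, so it equals $M!$. Since $|\Lambda(F)|\le2^M\|F\|_Z$, the error is at least $M!/2^M\ge1/2$. □

We can now prove the first main result.

**Theorem 3.** *Let $M\ge1$.*

*(a) Let $\Phi$ be rich and let $K\subseteq\mathbb T^n$ be compact with*
$$\dim_PK<2(1-2^{-M}).$$
*For almost every $(\boldsymbol y_1,\dots,\boldsymbol y_M)$, the networks (4) with these $M$ weight vectors and real output weights are dense in $\mathcal C(K)$.*

*(b) If $n\ge2$, there are a compact $K\subseteq\mathbb T^n$ with $\dim_BK\le2(1-2^{-M})$ and a smooth $f$ such that $\|f-\mathcal N\|_K\ge1/2$ for every T-MLP with at most $M$ directions, whatever its activation.*

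*Consequently, for $n\ge2$ and $0\le s<2$, the least width that gives universal approximation on every compact set of packing dimension at most $s$ is $\lfloor\log_2(2/(2-s))\rfloor+1$.*

*Proof.* By (2), the maps $\boldsymbol x\mapsto\boldsymbol y^T\boldsymbol x$ form a space satisfying (5) with $\kappa=2$. This space is parametrized linearly and bijectively by $\boldsymbol y$. Apply Lemma 4 to the four components of the target, with the same $\boldsymbol y_1,\dots,\boldsymbol y_M$, and then apply Lemma 2(a). This proves (a).

For (b), put $x_0=1+\boldsymbol j$ and
$$V=\mathbb Tx_0\times\mathbb Rx_0\times\{0\}^{n-2}.$$
This space has dimension three, and every map $\boldsymbol x\mapsto\boldsymbol y^T\boldsymbol x$ sends it into the two-dimensional ideal $\mathbb Tx_0$. On $V$, the real part of a network with at most $M$ directions is thus a sum of the kind considered in Lemma 6, with $\kappa=2$. That lemma provides $K\subseteq V$ and $f$.

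The last statement follows because $s<2(1-2^{-M})$ is equivalent to $2^M>2/(2-s)$. □

For split activations, the threshold is lower.

**Theorem 4.** *Let $M,n\ge1$.*

*(a) Let $K\subseteq\mathbb T^n$ be compact with $\dim_PK<1-2^{-M}$. For almost every $(\boldsymbol y_1,\dots,\boldsymbol y_M)$ and every continuous non-polynomial $\phi$, the networks with activation $\phi_{\mathbb T}$, real output weights, and weight vectors that are real multiples of the $\boldsymbol y_i$ are dense in $\mathcal C(K)$. If $\phi$ is rich, $M$ neurons suffice.*

*(b) There are a compact $K\subseteq\mathbb T^n$ with $\dim_BK\le1-2^{-M}$ and a smooth $f$ such that $\|f-\mathcal N\|_K\ge1/2$ for every split T-MLP with real output weights and at most $M$ directions. For tessarine output weights, the same holds with $\dim_BK\le1-2^{-4M}$.*

*Proof.* The space of all linear functionals on $\mathbb T^n$ satisfies (5) with $\kappa=1$. By (3) and Lemma 4, for each $l$ and almost every tuple, the sums $\sum_ig_{il}(\pi_l(\boldsymbol y_i^T\boldsymbol x))$ are dense in the real continuous functions on $K$. Intersect these four sets of full measure and apply Lemma 2(b) and (c). This proves (a).

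The real part of a split network with at most $M$ directions is a sum of $4M$ functions, each depending on one linear functional. With real output weights, $M$ such functions suffice. Lemma 6 with $\kappa=1$, applied in any real plane of $\mathbb T^n$, proves (b). □

The failure of density in Lemma 6 is preserved by translations and dilations. Take shrinking copies of its sets for $M=1,2,\dots$, converging to a point, and add that point. The result is a compact set of packing dimension at most $2$ on which no fixed width is universal. For split activations, the same construction gives a set of packing dimension at most $1$.

Networks and rich activations can be defined in the same way over other algebras.

**Corollary 1.** *Let $\mathbb A$ be a finite-dimensional real algebra with identity, and let*
$$\kappa=\min_{x\ne0}\dim(\mathbb Ax).$$
*Suppose that $n>\kappa$, or that $n\ge2$ and $\mathbb A$ is associative. There is an activation for which $M$ hidden neurons are universal on every compact subset of $\mathbb A^n$ of packing dimension at most $s$ if and only if $s<\kappa(1-2^{-M})$.*

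*Proof.* The construction of $\Phi$ in Lemma 1 works in any dimension, and the maps $\boldsymbol x\mapsto\boldsymbol y^T\boldsymbol x$ satisfy (5). Sufficiency therefore follows as in Theorem 3.

For necessity, choose $x_0\neq 0$ with $\dim(\mathbb Ax_0)=\kappa$. Take $V=(\mathbb Rx_0)^{\kappa+1}$ if $n>\kappa$, and $V=\mathbb Ax_0\times\mathbb Rx_0$ in the associative case, with the remaining coordinates zero. Then $\dim V=\kappa+1$ and $\boldsymbol y^TV\subseteq\mathbb Ax_0$ for every $\boldsymbol y$. Lemma 6 applies to any one real component of the output. □

## 5. Universal Approximation Theorem on Arbitrary Compact Sets

We now remove the restriction on the dimension and let the width depend on the precision. To treat general and split activations together, let $\mathbb A=\mathbb F^q$ be a product algebra, where $\mathbb F$ is the algebra of real numbers, complex numbers, or quaternions. Put $\kappa=\dim\mathbb F$, let $n\ge2$, and identify $\mathbb A^n=(\mathbb F^n)^q$ with $\mathbb R^D$, where $D=\kappa qn$.

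Let $\Omega$ be the product of the $q$ unit spheres of $\mathbb F^n$, with uniform probability measure $dw$. For $w\in\Omega$, put $P_wx=w^Tx\in\mathbb A$. The adjoint
$$P_w^*\zeta=(\overline{w^1}\zeta^1,\dots,\overline{w^q}\zeta^q),\qquad\zeta=(\zeta^1,\dots,\zeta^q)\in\mathbb A,$$
preserves norms. For fixed $\zeta$, its blocks are independent and uniformly distributed on the spheres of radii $|\zeta^l|$. Polar coordinates in each block give
$$\int_{\mathbb R^D}F(\xi)\,d\xi=\int_\Omega\int_{\mathbb A}F(P_w^*\zeta)\rho(\zeta)\,d\zeta\,dw,\qquad\rho(\zeta)=c\prod_{l=1}^q|\zeta^l|^{\kappa(n-1)},\tag{7}$$
for nonnegative or integrable $F$, where $c>0$ is a constant.

We use the Fourier transform $\widehat G(\xi)=\int G(x)e^{-2\pi\mathrm i\langle\xi,x\rangle}dx$ and the Sobolev norms $\|G\|_{H^\sigma}^2=\int|\widehat G(\xi)|^2(1+|\xi|^2)^\sigma d\xi$. Fix a smooth $\varphi\ge0$ on $\mathbb R^D$, supported in the unit ball, with integral one. Let $K^{(t)}$ be the closed $t$-neighborhood of $K$. In Lemmas 7 and 8, constants never depend on $K$ or $m$.

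The first lemma bounds the largest section of a set, on average over the directions. Estimates of this type for plane transforms go back to [Falconer 1980, Oberlin and Stein 1982].

**Lemma 7.** *Let $p>n$ and let $K\subseteq\mathbb A^n$ be compact with $\operatorname{cov}(K,1)\le m$. There is a measurable $T:\Omega\to[0,\infty)$ such that*
$$\int_\Omega T(w)\,dw\le Cm^{1-1/p}\qquad\text{and}\qquad\int_{K^{(2)}}h(P_wx)\,dx\le T(w)\int_{\mathbb A}h$$
*for every $w\in\Omega$ and every Borel function $h\ge0$.*

*Proof.* Let $v$ be the indicator function of $K^{(3)}$, a set of volume at most $Cm$. Then $u=v*\varphi$ is nonnegative and equals one on $K^{(2)}$. The image of the measure $u(x)\,dx$ under $P_w$ has Fourier transform $\widehat u(P_w^*\zeta)$. It therefore has a density bounded by
$$T(w)=\int_{\mathbb A}|\widehat v(P_w^*\zeta)|\,|\widehat\varphi(P_w^*\zeta)|\,d\zeta.$$
This proves the second inequality.

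Put $p'=p/(p-1)$. Hölder's inequality and (7) give
$$\int_\Omega T\,dw\le\|\widehat v\|_{L^p}\Big(\int_\Omega\int_{\mathbb A}|\widehat\varphi(P_w^*\zeta)|^{p'}\rho(\zeta)^{-1/(p-1)}d\zeta\,dw\Big)^{1/p'}.$$
The last integral is finite because $\widehat\varphi$ decays rapidly and $\kappa(n-1)/(p-1)<\kappa$. Since $p>2$, Plancherel's theorem yields
$$\|\widehat v\|_{L^p}^p\le\|\widehat v\|_\infty^{p-2}\|\widehat v\|_{L^2}^2\le(Cm)^{p-1}.$$
This proves the first inequality. □

Next we combine Radon inversion, used for networks on a ball in [Mao et al. 2024], with Maurey's sampling argument [Pisier 1981]. After each round of sampling, we cut off the residual near $K$ and sample again.

**Lemma 8.** *Let $\gamma>1-1/n$ and $a>0$. There are an integer $\nu$ and a constant $C$ with the following property. Let $K\subseteq\mathbb A^n$ be compact with $\operatorname{cov}(K,1)\le m$. Let $F:\mathbb A^n\to\mathbb R$ be smooth, with all partial derivatives of orders $0,\dots,\nu$ bounded by one. Then some sum $S=\sum_ig_i\circ P_{w_i}$ of at most $Cm^\gamma$ terms, with smooth real-valued $g_i$, satisfies*
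$$\|F-S\|_K\le Cm^{-a}.$$

*Proof.* Choose $p>n$ with $1-1/p<\gamma$, and put
$$\eta=\tfrac12(\gamma-1+1/p)>0,\qquad L=\lceil m^\gamma\rceil.$$
Let $\chi$ be the convolution of $\varphi$ with the indicator function of $K^{(1)}$. It equals one on $K$ and is supported in $K^{(2)}$. Each of its derivatives is bounded independently of $K$.

We first show that, for every real $G\in C_c^\infty(\mathbb R^D)$ and every integer $\sigma\ge0$, there is a sum $S$ of the required form with $L$ terms such that
$$\|\chi(G-S)\|_{H^\sigma}\le C_\sigma m^{-\eta}\|G\|_{H^{\sigma+D}}.\tag{8}$$
Define the smooth real-valued functions
$$g_w(t)=\int_{\mathbb A}\widehat G(P_w^*\zeta)\rho(\zeta)e^{2\pi\mathrm i\langle\zeta,t\rangle}d\zeta.$$
By Fourier inversion and (7), $G(x)=\int_\Omega g_w(P_wx)\,dw$. Since $\rho(\zeta)\le C(1+|\zeta|^2)^D$, identity (7) also gives
$$\int_\Omega\|g_w\|_{H^\sigma}^2dw=\int_\Omega\int_{\mathbb A}|\widehat G(P_w^*\zeta)|^2\rho(\zeta)^2(1+|\zeta|^2)^\sigma d\zeta\,dw\le C\|G\|_{H^{\sigma+D}}^2.\tag{9}$$

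Put $F_w=\chi\cdot(g_w\circ P_w)$. This depends continuously on $w$ as an element of $H^\sigma(\mathbb R^D)$, and $\chi G=\int_\Omega F_w\,dw$. The Leibniz rule and Lemma 7 imply
$$\|F_w\|_{H^\sigma}^2\le C_\sigma\sum_{|\beta|\le\sigma}\int_{K^{(2)}}|(\partial^\beta g_w)(P_wx)|^2dx\le C_\sigma T(w)\|g_w\|_{H^\sigma}^2.$$
By the Cauchy–Schwarz inequality, Lemma 7, and (9),
$$B:=\int_\Omega\|F_w\|_{H^\sigma}\,dw\le C_\sigma m^{(1-1/p)/2}\|G\|_{H^{\sigma+D}}.$$

If $B=0$, take $S=0$. Otherwise, draw $w_1,\dots,w_L$ independently with density $\|F_w\|_{H^\sigma}/B$. The random elements $BF_{w_i}/\|F_{w_i}\|_{H^\sigma}$ of the Hilbert space $H^\sigma$ have mean $\chi G$ and norm $B$. The expected squared distance from their average to $\chi G$ is at most $B^2/L$. Some realization is thus within $B/\sqrt L$ of $\chi G$, which proves (8).

Now choose an integer $J$ with $\eta J\ge a+1/2$, and put $\nu=(J+1)D$. The function $G_0=\chi F$ satisfies $\|G_0\|_{H^\nu}\le C\sqrt m$. For $j=0,\dots,J-1$, apply (8) to $G_j$ with $\sigma=(J-j)D$ to obtain $S_j$, and set
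$$G_{j+1}=\chi(G_j-S_j)\in C_c^\infty(\mathbb R^D).$$
On $K$ we have $G_J=F-\sum_{j<J}S_j$. The Sobolev embedding theorem gives
$$\|G_J\|_\infty\le C\|G_J\|_{H^D}\le Cm^{1/2-\eta J}\le Cm^{-a}.$$
The total number of terms is $JL\le Cm^\gamma$. □

This leads to the second main result.

**Theorem 5.** *Let $k\ge1$ be an integer and let $a>0$. Assume one of the following:*

*(i) $n\ge2$, the activation $\Phi$ is rich, and $\gamma>1-1/n$;*

*(ii) $n\ge1$, the activation is $\phi_{\mathbb T}$ with $\phi$ rich, and $\gamma>1-1/(4n)$.*

*There is $C=C(n,k,a,\gamma)$ such that, for every compact $K\subseteq\mathbb T^n$, every $\delta>0$, every $m\ge\operatorname{cov}(K,\delta)$, and every bounded continuous $f:\mathbb T^n\to\mathbb T$, some T-MLP with at most $Cm^\gamma$ hidden neurons satisfies*
$$\|f-\mathcal N\|_K\le\omega_k(f,\delta)+Cm^{-a}\|f\|_\infty.\tag{10}$$
*In case (ii), any continuous non-polynomial $\phi$ may be used if directions are counted instead of neurons.*

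*Both exponents are optimal. For $k=a=1$, the conclusion fails for every continuous activation if $n\ge2$ and $\gamma<1-1/n$, and for every continuous split activation if $\gamma<1-1/(4n)$. It fails even when only directions are counted.*

*Proof.* By rescaling, assume $\delta=1$ and $\|f\|_\infty=1$. Define
$$F(x)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int f(x+jh)\varphi(h)\,dh.$$
Then $\|f-F\|_\infty\le\omega_k(f,1)$. Moreover, $F$ is smooth, and each of its derivatives is bounded by a constant depending only on $n$, $k$, and the order of the derivative.

In case (i), identify $\mathbb T$ with $\mathbb A=\mathbb C^2$ by (1). The factor $\sqrt2$ in the metric only affects constants. Apply Lemma 8 to a constant multiple of each of the four components of $F$, and then apply Lemma 2(a).

In case (ii), apply Lemma 8 in the same way with $\mathbb A=\mathbb R$ and with $4n$ in place of $n$. By (3), each functional used for the $l$th component has the form $\pi_l(\boldsymbol y^T\boldsymbol x)$. Lemma 2(b) or (c) then gives the network. In both cases, we take the additional error from Lemma 2 below $m^{-a}$, and (10) follows.

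For optimality, let $K$ be the unit ball of $\mathbb T^n$, let $0<\delta\le1$, and take $m=(3/\delta)^{4n}$. A $1$-Lipschitz function $K\to[-1,1]$ extends to $\mathbb T^n$ with the same bounds. If (10) holds with $k=a=1$, every such function is approximated within $C\delta$ using at most $Cm^\gamma$ directions.

The real part of a network with $M$ directions is a sum of $M$ continuous functions of four linear forms each. Theorem 2 with $\ell=4$ therefore forces $m^\gamma\ge c\,\delta^{-(4n-4)}$. For a split activation, the real part is a sum of $4M$ functions of one linear form each, and $\ell=1$ forces $m^\gamma\ge c\,\delta^{-(4n-1)}$. Letting $\delta\to0$ proves both claims. □

Every $f\in\mathcal C(K)$ has a compactly supported continuous extension, and a discriminatory function is never a polynomial. Letting $\delta\to0$ and $m\to\infty$ in (10) thus recovers the main theorem of [Carniello et al. 2021].

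**Corollary 2.** *Let $K\subseteq\mathbb T^n$ be compact with $\dim_BK\le s$, and let $r>0$. Suppose that $\|f\|_\infty\le1$ and $\omega_k(f,t)\le t^r$ for all $t>0$, with $f$ continuous. Then $O(\epsilon^{-\beta})$ hidden neurons approximate $f$ within $\epsilon$ on $K$, uniformly in $f$, whenever*
$$\beta>\frac sr\Big(1-\frac1n\Big)\ \text{ in case (i)},\qquad\beta>\frac sr\Big(1-\frac1{4n}\Big)\ \text{ in case (ii)}.$$

*Proof.* Choose $s'>s$ and an admissible $\gamma$ with $s'\gamma/r\le\beta$. For small $\delta$, Theorem 5 applies with $m=\delta^{-s'}$ and $a=r/s'$. It gives error $O(\delta^r)$ with $O(\delta^{-s'\gamma})$ neurons. □

The proofs for case (i) apply unchanged to every algebra $\mathbb F^q$, with $\ell=\dim\mathbb A$ in the lower bound. This includes the real, complex, hyperbolic, and quaternion algebras.

## 6. Examples

Suppose that the inputs lie on finitely many rectifiable curves in $\mathbb T^n$, such as the trajectories of a signal. Their union has dimension at most $1<3/2$. By Theorem 3, two neurons with a rich activation and Gaussian random weights are almost surely universal on this set. Only the two biases and the two real output weights depend on the target and the precision.

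Table 1 applies Corollary 1 to three four-dimensional algebras. A neuron has the same number of real parameters in all three, but the required widths differ.

| Algebra | $\kappa$ | $s=1/2$ | $s=1$ | $s=3/2$ | $s=2$ | $s=3$ |
|---|---|---|---|---|---|---|
| $\mathbb R^4$, componentwise product | 1 | 2 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Tessarines | 2 | 1 | 2 | 3 | $\infty$ | $\infty$ |
| Quaternions | 4 | 1 | 1 | 1 | 2 | 3 |

**Table 1.** Least width that is universal on all compact sets of packing dimension at most $s$, for $n\ge2$.

Finally, let $K\subseteq\mathbb T^2$ have box dimension four, and consider bounded Lipschitz targets. Corollary 2 gives $\epsilon^{-2-o(1)}$ neurons, roughly the square root of the number of $\epsilon$-balls needed to cover $K$. The exponent $2$ cannot be lowered for this class of sets. Indeed, every weight vector acts with rank at most two on the four-dimensional space $\big(\mathbb T(1+\boldsymbol j)\big)^2$, so Theorem 2 applies to its unit ball with $D=4$ and $\ell=2$.

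## 7. Concluding Remarks

Below dimension two, we determined the exact worst-case width needed for universal approximation by a T-MLP. On arbitrary compact sets, we determined the optimal exponent of the width in terms of the covering number. Both answers are strictly better for general tessarine activations than for split ones.

The results concern expressive power. They do not bound the size of the parameters, and for the sigmoid and ReLU they count directions rather than neurons. Two questions remain open here. For split activations with tessarine output weights, Theorem 4 determines the least fixed width only within a factor of four. Also, although the exponents in Theorem 5 are optimal, we have not shown that those in Corollary 2 are optimal for every intermediate dimension $s$.
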